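\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,times}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\en}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mures}{\mu_{\mathrm{res}}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\sn}[1]{\|#1\|_\sharp}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{Optimal rate and Gaussian fluctuations for the mean-field limit of
integrate-and-fire neurons with common noise}
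\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ integrate-and-fire neurons with a hard threshold, refractory
periods, random resets, non-degenerate idiosyncratic noise and a common noise.
Hambly, Petronilia, Reisinger and S{\o}jmark proved weak convergence of this
network to a stochastic Fokker--Planck equation. We show that the empirical
measure and the spike count converge at the optimal rate $N^{-1/2}$, in
probability and in $L^p$ in time for $2\le p<4$. If the coefficients are
uniformly differentiable in the mean-field variables, the rescaled error has a
limit which is Gaussian given the common noise. We obtain these results, and the
well-posedness of the limit, under weaker assumptions than before: Lipschitz
coefficients with bounded volatilities, any transmission kernel of bounded
variation, any refractory law, resets in a compact set below the threshold, and
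an initial distance to the threshold with moments of orders $2+\alpha$ and
$-\alpha$ for some $\alpha>0$. The main tool is an energy estimate in which
particles near the threshold are smoothed on a scale proportional to their
distance from it.
\end{abstract}

\section{Introduction}

In an integrate-and-fire network, each membrane potential diffuses until it
reaches a threshold. The neuron then emits a spike, rests for a refractory
period, and restarts below the threshold. Large networks are commonly described
by a nonlinear Fokker--Planck equation for the distribution of the potentials
\cite{BH,OBH}. When the neurons share a noisy input, this equation becomes a
stochastic partial differential equation (SPDE).

Hambly, Petronilia, Reisinger and S{\o}jmark \cite{HPRS} recently justified this
description. They proved that the empirical measure $\nu^N$ and the spike count
per neuron $F^N$ converge weakly to the unique solution $(\nu,F)$ of the SPDE.
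Their argument uses compactness, so it does not say how well the SPDE describes
a network of finite size. Here we determine the order of the error and its
asymptotic law.

\subsection{Threshold models and existing literature}

Without common noise, instantaneous spike transmission can cause blow-up
\cite{CCP}, and the corresponding particle system is analysed in \cite{DIRT}.
Inglis and Talay \cite{IT} established the mean-field limit when spikes are
transmitted through a smooth kernel. The paper \cite{HPRS}, which relies on the
estimates in \cite{HPRS2}, is the closest to ours. It adds common noise and
random refractory periods, and it proves uniqueness by the $H^{-1}$ energy method
of \cite{HL,HS}.

For diffusions in the whole space, the Hilbert space approach to fluctuations is
classical \cite{FM}. Common noise is treated by Kurtz and Xiong \cite{KX}, and
more recently in \cite{Nik}. In the presence of a boundary, but without common
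noise, Chen and Fan \cite{CF} prove a central limit theorem for a Robin
condition, and \cite{GLT} studies quantitative propagation of chaos for absorbed
particles interacting through a bounded drift. Blore, Flynn and Hambly
\cite{BFH} obtain the rate $N^{-1/2}$ and a functional central limit theorem for
the supercooled Stefan problem with weak feedback, again without common noise.
We know of no earlier rate or fluctuation theorem for the model of \cite{HPRS}.

\subsection{Common noise at the firing threshold}

The spike count is a boundary flux, so it is not controlled by the Sobolev norms
of very negative order used in the whole space. Regularity theory is of limited
help, because common noise makes the solution irregular at the boundary
\cite{Kry,Led}. The $H^{-1}$ estimate does control the spike count, but its
dissipation is an $L^2$ norm, which is infinite for an empirical measure.
Mollifying on a fixed scale $\ell$ produces a noise term of order $(N\ell)^{-1}$,
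while $\ell$ must tend to zero to resolve the boundary. This loses the rate.
Finally, the volatilities depend on the empirical measure, which rules out a
direct use of Girsanov's theorem.

\subsection{Contributions and outline of the method}

We prove three results: well-posedness of the SPDE under
Assumption~\ref{ass:main}, the optimal rate under the same assumption, and a
conditional central limit theorem under the additional Assumption~\ref{ass:diff}.

The proofs use a mollifier whose width at distance $x$ from the threshold is
$\eps x/(1+x)$. It preserves mass exactly, so the spike count can be read off
with $\eps$ fixed. Its commutators are small multiples of the dissipation, so
they are absorbed and leave no bias. A neuron at distance $x$ adds a noise term
of order $1/x$ to the energy, and this is integrable along its path. Summing the
estimates over dyadic values of $\eps$ gives the time integrability needed for
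the nonlinear terms. The remaining input is a Lyapunov estimate for two neurons
near the threshold. No density estimates are needed.

Several ingredients come from earlier work. Energy estimates for the
antiderivative of a mollified measure are used in \cite{HL,HS,HPRS}. Weighting
derivatives by the distance to the boundary is Krylov's idea \cite{Kry}.
Subtracting the accumulated resets is a measure-valued form of a device in
\cite{DIRT}. Two conditionally independent particles are used to study an
absorbing boundary in \cite{BHHJR,Led}.

\section{Main results}

We describe a neuron by its distance $X^i\ge0$ to the threshold, which is minus
the potential in \cite{HPRS}. On a filtered probability space satisfying the
usual conditions, let $W^0,W^1,\dots$ be Brownian motions, and let
$X_0^i\sim\nu_0$, $\xi^i_k\sim\mures$ and $\varsigma^i_k\sim\pi$, for $i,k\ge1$,
be $\mathcal F_0$-measurable. All of these are independent. We call
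$(\xi^i_k,\varsigma^i_k)$ the \emph{mark} of the $k$-th spike of neuron $i$. With
$\tau^i_0=\varsigma^i_0=0$, the particle system is
\begin{equation}\label{eq:ps}
\left\{\begin{aligned}
&\dd X^i_t=b(t,X^i_t,\en^N_t)\dd t+\sigma(t,X^i_t,\en^N_t)\dd W^i_t
 +\sigma_0(t,X^i_t,\en^N_t)\dd W^0_t\\
&\qquad\text{on }[\tau^i_{k-1}+\varsigma^i_{k-1},\tau^i_k),\quad
 \tau^i_k=\inf\{t>\tau^i_{k-1}+\varsigma^i_{k-1}:X^i_{t-}=0\},\\
&X^i=0\ \text{ on }[\tau^i_k,\tau^i_k+\varsigma^i_k),\qquad
 X^i_{\tau^i_k+\varsigma^i_k}=\xi^i_k .
\end{aligned}\right.
\end{equation}
Here $\en^N_t=(\nu^N_t,\mathfrak f^N_t)$ and, with
$J^i_t=\sum_{k\ge1}\ind_{\{\tau^i_k\le t\}}$,
\[
\nu^N_t=\frac1N\sum_{i=1}^N\ind_{\{X^i_t>0\}}\delta_{X^i_t},\qquad
F^N_t=\frac1N\sum_{i=1}^NJ^i_t,\qquad
\mathfrak f^N_t=\int_{[0,t]}\mathfrak K(t-s)\dd F^N_s .
\]
We set $a=(\sigma^2+\sigma_0^2)/2$.

\subsection{Assumptions and Notation}

We identify a signed measure $\mu$ on $[0,\infty)$ with the pair
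$(u,\la\mu,1\ra)$, where $u(x)=\mu((x,\infty))$ is its \emph{tail}. The distance
$d_0$ of \cite{HPRS} is then
\[
d_0(\mu,\tilde\mu)
=\sup_{\operatorname{Lip}\psi\le1,\ |\psi(0)|\le1}\la\mu-\tilde\mu,\psi\ra
=\|u-\tilde u\|_{L^1}+|\la\mu-\tilde\mu,1\ra| .
\]
Let $\mathbb S$ be the set of pairs $\en=(\mu,f)$, where $f\in\R$ and $\mu$ is a
sub-probability measure on $[0,\infty)$ with finite mean. It is a closed subset
of $\mathbb B=L^1\times\R\times\R$. We write $|\cdot|$ for the sum norm on
$\mathbb B$, so that $|\en-\tilde\en|=d_0(\mu,\tilde\mu)+|f-\tilde f|$.

\begin{assumption}[Structural assumptions]\label{ass:main}
There are $L\ge1$, $\alpha>0$ and $0<\gamma\le R$ such that the following hold.
\begin{enumerate}[(i)]
\item (Lipschitz coefficients) The functions $b,\sigma,\sigma_0$ on
$[0,\infty)^2\times\mathbb S$ are measurable and $L$-Lipschitz in $(x,\en)$, and
$|b(t,0,0)|\le L$.
\item (Non-degeneracy) $L^{-1}\le\sigma\le L$ and $|\sigma_0|\le L$.
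\item (Spike transmission) $\mathfrak K(t)=\mathfrak k([0,t])$ for a locally
finite signed measure $\mathfrak k$.
\item (Random inputs) $\nu_0$ is a law on $(0,\infty)$ with
$\la\nu_0,x^{2+\alpha}+x^{-\alpha}\ra<\infty$, the law $\mures$ is supported in
$[\gamma,R]$, and $\pi$ is any law on $[0,\infty)$.
\end{enumerate}
\end{assumption}

Assumption 2.1 of \cite{HPRS} implies ours, after extending the coefficients
constantly in time. There the volatilities have the form
$\sigma(t,x)\sqrt{1-\rho(t,\en)^2}$ and $\sigma(t,x)\rho(t,\en)$, the coefficients
are $C^2$ in $x$, both $\mathfrak K$ and a density of $\pi$ lie in $W^{1,1}_0$,
and $\nu_0$ has an $L^2$ density and Gaussian tails. The new cases include
exponential synapses with or without delay, fixed or zero refractory periods,
deterministic initial potentials, and a total noise intensity that depends on the
network activity.

The next assumption is used only for the central limit theorem.

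\begin{assumption}[Differentiability]\label{ass:diff}
For $g\in\{b,a,\sigma_0\}$ there are uniformly bounded linear maps
$Dg(t,\en):\mathbb B\to C_b([0,\infty))$, jointly measurable in all variables,
such that
\[
\|g(t,\cdot,\tilde\en)-g(t,\cdot,\en)-Dg(t,\en)(\tilde\en-\en)\|_\infty
\le\omega(|\tilde\en-\en|)\,|\tilde\en-\en|
\]
for a non-decreasing function $\omega$ with $\omega(0+)=0$.
\end{assumption}

Both assumptions cover the leaky model with gap junctions, in which the
volatilities are constant and $b=b_0(t)-c_1x+c_2\la\mu,\mathrm{Id}\ra-c_3f$ with
$b_0$ bounded.

Decreasing $\alpha$ preserves Assumption~\ref{ass:main}. We therefore take
$\alpha\le\alpha_0$, where $\alpha_0=\alpha_0(L)\in(0,1]$ is fixed in
Lemma~\ref{lem:two}. Put
\[
m=2+\alpha,\qquad w(x)=(1+x)^{(m-1)/2},\qquad
\|v\|^2=\int_0^\infty v^2w^2\dd x .
\]
Let $L^2_w$ be the corresponding space and let $\HH=L^2_w\times\R$. Since
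$1/w\in L^2$, we have $L^2_w\subset L^1$ and
$d_0(\mu,\tilde\mu)\le C\|\mu-\tilde\mu\|_\HH$. We write
$(\pi*F)_t=\int_{[0,t]}F_{t-s}\,\pi(\mathrm ds)$, and likewise for $\mathfrak k$,
so that $\mathfrak f^N=\mathfrak k*F^N$.

\subsection{The Limiting SPDE, the Rate and the Fluctuations}

Let $(\nu,F)$ be c\`adl\`ag and adapted to a filtration for which $W^0$ is a
Brownian motion. Suppose that the $\nu_t$ are sub-probability measures on
$(0,\infty)$ whose second moments are locally bounded in $t$, and that $F$ is
non-decreasing with $F_0=0$. We call $(\nu,F)$ a \emph{solution} if
\begin{equation}\label{eq:spde}
\begin{split}
\la\nu_t,\phi\ra={}&\la\nu_0,\phi\ra+\int_0^t\la\nu_s,b\phi'+a\phi''\ra\dd s
+\int_0^t\la\nu_s,\sigma_0\phi'\ra\dd W^0_s\\
&+\la\mures,\phi\ra(\pi*F)_t-\phi(0)F_t
\end{split}
\end{equation}
for all $\phi\in C^2([0,\infty))$ with $\phi'$ of compact support. The
coefficients are evaluated at $\en_s=(\nu_s,\mathfrak f_s)$, where
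$\mathfrak f=\mathfrak k*F$. This is the SPDE of \cite{HPRS}, and $\phi=1$ gives
the mass balance imposed there.

\begin{theorem}[Well-posedness]\label{thm:wp}
Under Assumption~\ref{ass:main}, equation \eqref{eq:spde} has a solution
$(\nu,F)$ adapted to $W^0$, and every solution driven by $W^0$ coincides with it
almost surely. The process $F$ is continuous. If
$\bar X^i,\bar\tau^i_k,\bar J^i$ are defined by \eqref{eq:ps} with $\en$ in place
of $\en^N$, then
\[
\nu_t=\PP(\bar X^i_t\in\cdot\,,\ \bar X^i_t>0\mid W^0),\qquad
F_t=\E[\bar J^i_t\mid W^0].
\]
\end{theorem}

Our main theorem compares this solution with the particle system driven by the
same $W^0$. Set
$\Err^N_t=d_0(\nu^N_t,\nu_t)+|F^N_t-F_t|+|\mathfrak f^N_t-\mathfrak f_t|$.

\begin{theorem}[Mean-field limit with optimal rate]\label{thm:rate}
Let Assumption~\ref{ass:main} hold and let $T>0$.
\begin{enumerate}[(i)]
\item For every $p\in[2,4)$ and $\delta>0$ there is $C<\infty$ such that
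\[
\PP\bigl(\|\Err^N\|_{L^p(0,T)}>CN^{-1/2}\bigr)\le\delta
\qquad\text{for all }N\ge1 .
\]
\item There is $c>0$ such that
$\liminf_N\PP(\|\Err^N\|_{L^2(0,T)}\ge cN^{-1/2})\ge c$.
\item In probability, $\sup_{t\le T}\Err^N_t\to0$, and
$\tau^i_k\wedge T\to\bar\tau^i_k\wedge T$ for all $i,k$.
\end{enumerate}
\end{theorem}

The distance $d_0$ controls the empirical mean, and it controls test functions
uniformly over bounded subsets of the Schwartz space. Thus (iii) contains the
convergence statements of \cite{HPRS}. The rate in (i) holds in probability and
after integration in time. We do not claim it in expectation or for the supremum
over time.

To describe the fluctuations, we introduce the linear response
$(\eta^i,\Gamma^i)$ of $(\nu,F)$ to neuron $i$. It solves
\begin{equation}\label{eq:resp}
\begin{split}
\la\eta^i_t,\phi\ra={}&\int_0^t\bigl(\la\eta^i_s,b\phi'+a\phi''\ra
 +\la\nu_s,\dot b\phi'+\dot a\phi''\ra\bigr)\dd s\\
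&+\int_0^t\bigl(\la\eta^i_s,\sigma_0\phi'\ra
 +\la\nu_s,\dot\sigma_0\phi'\ra\bigr)\dd W^0_s
 +\la\mures,\phi\ra(\pi*\Gamma^i)_t-\phi(0)\Gamma^i_t\\
&+\phi(X^i_0)-\la\nu_0,\phi\ra
 +\int_0^t\ind_{\{\bar X^i_s>0\}}(\sigma\phi')(\bar X^i_s)\dd W^i_s
 +\sum_{k\ge1}\la\bar D^i_k(t),\phi\ra ,
\end{split}
\end{equation}
where $\dot g=Dg(s,\en_s)(\eta^i_s,(\mathfrak k*\Gamma^i)_s)$ and
\begin{equation}\label{eq:D}
\bar D^i_k(t)=\ind_{\{\bar\tau^i_k+\varsigma^i_k\le t\}}\delta_{\xi^i_k}
-\pi([0,t-\bar\tau^i_k])\,\mures .
\end{equation}
The solution class is specified in Section~\ref{sec:lin}.

\begin{theorem}[Conditional central limit theorem]\label{thm:clt}
Let Assumptions~\ref{ass:main} and~\ref{ass:diff} hold and let $T>0$. Then
\eqref{eq:resp} has a unique solution. Given $W^0$, the pairs
$(\eta^i,\Gamma^i)$ are i.i.d., centred and square integrable in
$L^2(0,T;\HH\times\R)$. In this space,
\[
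\sqrt N\,(\nu^N-\nu,\ F^N-F)-\frac1{\sqrt N}\sum_{i=1}^N(\eta^i,\Gamma^i)
\longrightarrow0\quad\text{in probability.}
\]
Consequently $\sqrt N(\nu^N-\nu,F^N-F)$ converges in law, jointly with $W^0$.
Given $W^0$, the limit is centred Gaussian with the conditional covariance of
$(\eta^1,\Gamma^1)$.
\end{theorem}

\subsection{Overview of the remaining sections}

Section~\ref{sec:ps} contains the probabilistic estimates and
Section~\ref{sec:energy} the linear energy estimate. In Section~\ref{sec:stab} we
derive a nonlinear stability bound and prove Theorems~\ref{thm:wp}
and~\ref{thm:rate}. Section~\ref{sec:clt} proves Theorem~\ref{thm:clt}.
Throughout, $T$ is fixed, Assumption~\ref{ass:main} is in force, and constants
never depend on $N$.

\section{Properties of the Particle System}\label{sec:ps}

An \emph{environment} is a progressive $\mathbb S$-valued process $\en$ for which
\[
\en^*_t=1+\operatorname*{ess\,sup}_{s\le t}|\en_s|,\qquad \en^*_0=1,
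\]
is finite. The process $\en^*$ is left-continuous, and
$|b(t,x,\en_t)|\le L(\en^*_t+x)$ for a.e.\ $t$. The environment is \emph{common}
if it is adapted to $W^0$ and $\E(\en^*_T)^m<\infty$. A \emph{neuron in the
environment $\en$} solves \eqref{eq:ps} with $\en$ in place of $\en^N$.

\subsection{Well-Posedness and the Evolution Equation}

\begin{lemma}[Moment bounds]\label{lem:mom}
A neuron in an environment is uniquely defined. If $M$ is its martingale part,
then for $t\le T$
\begin{equation}\label{eq:mom}
\sup_{s\le t}X_s+J_t\le
C\Bigl(1+X_0+\sup_{s\le t}|M_s|+\int_0^t\en^*_s\dd s\Bigr).
\end{equation}
The system \eqref{eq:ps} has a unique strong solution, and $\sup_{t\le T}X^i_t$,
$J^i_T$ and $\en^{N,*}_T$ are bounded in $L^m(\Omega)$ uniformly in $N$.
\end{lemma}

\begin{proof}
Between spike and reset times the equations have Lipschitz coefficients, so they
have a unique solution until these times accumulate. Before that time, put
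$A_t=\int_0^tL(\en^*_s+X_s)\dd s+2\sup_{s\le t}|M_s|$. Starting from the last
reset gives $X_t\le X_0+R+A_t$. The sum of the completed reset jumps is then at
most $R+2A_t$, and it is at least $\gamma(J_t-1)$. Gr\"onwall's lemma gives
\eqref{eq:mom}.

In the particle system,
$\en^{N,*}_t\le C+CN^{-1}\sum_i(\sup_{s\le t}X^i_s+J^i_t)$. Averaging
\eqref{eq:mom} and applying Gr\"onwall's lemma again gives
$\en^{N,*}_t\le C+CN^{-1}\sum_i(X^i_0+\sup_{s\le t}|M^i_s|)$. The volatilities
are bounded, so these estimates exclude accumulation. The moment bounds follow
from the Burkholder--Davis--Gundy (BDG) inequality.
\end{proof}

We use the word \emph{population} for a triple $(\nu,F,\en)$ of one of three
types:
\begin{enumerate}[(a)]
\item the particle system $(\nu^N,F^N,\en^N)$;
\item $\nu_t=\PP(X_t\in\cdot\,,X_t>0\mid W^0)$ and $F_t=\E[J_t\mid W^0]$, for a
neuron in a common environment $\en$;
\item a solution of \eqref{eq:spde}, with $\en=(\nu,\mathfrak k*F)$.
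\end{enumerate}
In (b) we use a regular conditional law of the path, so $(\nu,F)$ is c\`adl\`ag
and adapted to $W^0$. The \emph{output} of a population is
$\hat\en=(\nu,\mathfrak k*F)$. It equals $\en$ in cases (a) and (c). Every
population satisfies
\begin{equation}\label{eq:evol}
\begin{split}
\dd\la\nu_t-\varrho_t,\phi\ra={}&\la\nu_t,b\phi'+a\phi''\ra\dd t
+\la\nu_t,\sigma_0\phi'\ra\dd W^0_t\\
&+\sum_{i=1}^N\la h^i_t,\phi'\ra\dd W^i_t-\phi(0)\dd F_t ,
\end{split}
\end{equation}
with coefficients evaluated along $\en$. Here $\varrho_t=(\pi*F)_t\mures+\Xi_t$
records the resets. It is a positive measure of mass at most $F_t$. In case (a),
\[
h^i_t=\frac1N\sigma(t,X^i_t,\en^N_t)\ind_{\{X^i_t>0\}}\delta_{X^i_t},\qquad
\Xi_t=\Xi^N_t=\frac1N\sum_{i\le N}\sum_{k\ge1}D^i_k(t),
\]
where $D^i_k$ is given by \eqref{eq:D} with $\tau^i_k$ in place of
$\bar\tau^i_k$. In cases (b) and (c), $h^i=0$ and $\Xi=0$.

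To obtain \eqref{eq:evol} in case (a), apply It\^o's formula to
$\phi(X^i)\ind_{\{X^i>0\}}$, which jumps by $-\phi(0)$ at a spike and by
$\phi(\xi^i_k)$ at a reset. In case (b), condition the same formula on $W^0$.
The idiosyncratic integral vanishes, conditioning commutes with the other
integrals, and the $k$-th mark is independent of $(\tau_k,W^0)$.

\subsection{Fluctuations of the Resets}

\begin{lemma}[Reset noise]\label{lem:reset}
Let $\iota$ be a continuous map from $[\gamma,R]$ to a Hilbert space, and let
$|\mu|_\iota$ be the norm of $\int\iota\dd\mu$. Then
\[
\E|N\Xi^N_t|_\iota^2=\sum_{i,k}\E|D^i_k(t)|_\iota^2,\qquad
\E\Bigl(\int_0^T|\Xi^N_t|_\iota^4\dd t\Bigr)^{1/2}\le\frac CN .
\]
The same holds for $N$ neurons in a common environment.
\end{lemma}

\begin{proof}
List the spikes chronologically, breaking ties by the neuron index. Let
$\mathcal G_j$ be generated by the initial values, the entire Brownian paths, and
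the labels $(i,k)$ and marks of the first $j$ spikes. The construction does not
use a mark before its spike. Hence the time and label of spike $j+1$ are
$\mathcal G_j$-measurable and, if that spike occurs, its mark has conditional law
$\mures\otimes\pi$. For fixed $t$, the $D^i_k(t)$ in this order are therefore
bounded martingale differences. This gives the identity.

On $\{F^N_T\le2^l\}$ only the first $2^lN$ differences can be non-zero.
Burkholder's inequality gives
$\E[|\Xi^N_t|_\iota^4;F^N_T\le2^l]\le C4^lN^{-2}$. By the Cauchy--Schwarz
inequality, the second expectation in the lemma is at most
\[
\frac CN\Bigl(1+\sum_{l\ge1}2^l\,\PP(F^N_T>2^{l-1})^{1/2}\Bigr).
\]
The series is bounded uniformly in $N$, by Lemma~\ref{lem:mom} and because $m>2$.
\end{proof}

\subsection{Boundary Estimates}

\begin{lemma}[One neuron near the threshold]\label{lem:one}
For every population and every stopping time $S\le T$,
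\[
\E\int_0^S\la\nu_t,x^{-3/2}\ra\dd t\le C\,\E\bigl[(\en^*_S)^2+F_{S-}\bigr].
\]
In particular, $\int_0^T\la\nu_t,x^{-3/2}\ra\dd t<\infty$ almost surely.
\end{lemma}

\begin{proof}
Let $\phi(x)=\chi(x)(\sqrt{x+\delta}-\sqrt\delta)$, where $\chi$ is a smooth
cut-off equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. By Young's
inequality,
\[
b\phi'+a\phi''\le-c(x+\delta)^{-3/2}+C(\en^*_t)^2
\]
uniformly in $\delta\in(0,1]$. Since $\phi(0)=0$, the process
$\la\nu_t-\varrho_t,\phi\ra$ is continuous. It starts at a value at most $2$ and
is at least $-2F_t$. Take expectations in \eqref{eq:evol} at time $S$ and let
$\delta\downarrow0$. For the last claim, stop when $\en^*+F$ exceeds $n$ and let
$n\to\infty$.
\end{proof}

\begin{lemma}[Two neurons near the threshold]\label{lem:two}
There is $\alpha_0(L)\in(0,1]$ such that, if $\alpha\le\alpha_0$, every population
of type (b) satisfies
\[
\E\int_0^T\Bigl(\iint\frac{\nu_t(\mathrm dx)\nu_t(\mathrm dy)}{x+y}\Bigr)^m\dd t
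\le C\,\E(\en^*_T)^m ,
\]
and its spike count $F$ is continuous.
\end{lemma}

\begin{proof}
Let $X,X'$ be two neurons in the environment $\en$, conditionally independent
given $W^0$. While both are active, their diffusion matrix $A$ satisfies
$L^{-2}I\le A\le3L^2I$. With $s=x+y$, define
\[
V(x,y)=s^{-\alpha}U(x,y),\qquad U(x,y)=2\exp(K)-\exp(Kx/s).
\]
We have $|\nabla(x/s)|^2\ge1/(2s^2)$ and $|\nabla^2(x/s)|\le C/s^2$. Hence
\[
\tfrac12\operatorname{tr}(A\nabla^2U)\le-(cK^2-CK)\exp(Kx/s)\,s^{-2}\le-3s^{-2}
\]
for a large $K=K(L)$. The other terms of $\frac12\operatorname{tr}(A\nabla^2V)$
contain a derivative of $s^{-\alpha}$. They are bounded by $C(L)\alpha s^{-m}$,
and so by $s^{-m}$ for $\alpha\le\alpha_0(L)$. By Young's inequality, the
first-order terms are at most
$C(\en^*_t+s)s^{-1-\alpha}\le s^{-m}+C(\en^*_t)^m$. Thus the drift of $V(X,X')$
is at most $-s^{-m}+C(\en^*_t)^m$.

Consider the successive intervals on which both neurons are active and neither
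spikes. The first starts at time $0$, where $\E V\le C\la\nu_0,x^{-\alpha}\ra$.
At most $J_T+J'_T$ others start before $T$. Each of those starts at a reset,
where $s\ge\gamma$ and $V\le C$. Apply It\^o's formula on each interval, localize
using $V\ge0$, and sum. With \eqref{eq:mom}, this gives
\[
\E\int_0^T\ind_{\{X_t>0,\,X'_t>0\}}(X_t+X'_t)^{-m}\dd t\le C\,\E(\en^*_T)^m .
\]
The stated bound follows from the conditional Jensen inequality.

On each interval, $V-C\int(\en^*)^m\dd t$ is a local supermartingale with an
integrable lower bound, so it is almost surely bounded up to $T$. As
$V\ge s^{-\alpha}$, the two neurons never spike simultaneously. Finally,
$\sum_{t\le T}(F_t-F_{t-})^2$ is the conditional mean number of simultaneous
spikes, so it vanishes.
\end{proof}

\section{An Energy Estimate for Atomic Measures}\label{sec:energy}

Set $r=2m/(m-1)$, so that $2<r<4$ and $1/m+2/r=1$. It suffices to prove
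Theorem~\ref{thm:rate}(i) for $p\in(r,4)$. We fix such a $p$ and put
$\kappa=2/p-1/2\in(0,1)$.

\subsection{A Mollifier Adapted to the Threshold}

Let $\theta(x)=x/(1+x)$ and let $\Phi_s$ be the flow of $\dot x=\theta(x)$. For
$0<\eps\le1/8$, define
\begin{gather*}
P_\eps\varphi(y)=\int_0^\infty\exp(-s)\,\varphi(\Phi_{\eps s}(y))\dd s
=\int_0^\infty G_\eps(x,y)\varphi(x)\dd x,\\
G_\eps(x,y)=\frac{\ind_{\{x>y\}}}{\eps\theta(x)}\Bigl(\frac yx\Bigr)^{1/\eps}
\exp\Bigl(-\frac{x-y}{\eps}\Bigr).
\end{gather*}
Write $\|\varphi\|_*=\|\varphi/w\|_{L^2}$. Since $y\le\Phi_s(y)\le y+s$,
$\Phi_s'\ge1$ and $|w'|\le w$, a change of variables gives
$\|\varphi\circ\Phi_s\|_*\le\exp(s)\|\varphi\|_*$. Hence
\begin{equation}\label{eq:P}
\|P_\eps\varphi\|_*\le2\|\varphi\|_* .
\end{equation}
Let $\mathcal D$ be the Hilbert space of $\psi\in H^1_{\rm loc}(0,\infty)$ with
$\|\psi\|_*^2+\|\theta\psi'\|_*^2<\infty$. It contains the constants.
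Differentiation shows that $(1-\eps\theta\partial_x)P_\eps\varphi=\varphi$, and
the homogeneous solution $x^{1/\eps}\exp(x/\eps)$ is not in $\mathcal D$. So
$P_\eps$ is the inverse of $1-\eps\theta\partial_x$ on $\mathcal D$. Its adjoint
$\TT_\eps:\mathcal D'\to L^2_w$ is an isomorphism, and $z=\TT_\eps\mu$ is
characterized by
\begin{equation}\label{eq:dual}
\la\mu,\psi\ra=\int z\,(\psi-\eps\theta\psi')\dd x,\qquad\psi\in\mathcal D .
\end{equation}
With $v(x)=\int_x^\infty z$, integration by parts gives
$\la\mu,\phi\ra=v(0)\phi(0)+\int(v-\eps\theta z)\phi'$ for $\phi'$ of compact
support. Thus each $\mu\in\mathcal D'$ has a mass and a tail, independent of
$\eps$, given by
\begin{equation}\label{eq:tail}
\la\mu,1\ra=v(0),\qquad u=v-\eps\theta z .
\end{equation}

Let $\eps_k=2^{-k}\eps_0$, where $\eps_0=\eps_0(L)\le1/8$ is chosen in the proof
of Proposition~\ref{prop:lin}. We use the Hilbert norm
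\[
\sn{\mu}^2=\sum_{k\ge0}\eps_k^{1+\kappa}\|\TT_{\eps_k}\mu\|^2 .
\]

\begin{lemma}\label{lem:norm}
\begin{enumerate}[(i)]
\item A signed measure $\mu$ on $(0,\infty)$ belongs to $\mathcal D'$, with
\[
\sn{\mu}^2\le C\la|\mu|,w\ra^2
+C\iint\frac{|\mu|(\mathrm dx)|\mu|(\mathrm dy)}{x+y},
\]
whenever the right-hand side is finite. If also $\mu\ge0$, then
$\sn{g\mu}\le\|g\|_\infty\sn{\mu}$. The map $y\mapsto\delta_y$ is continuous on
$(0,\infty)$ for $\sn{\cdot}$.
\item For $\mu\in\mathcal D'$, $g$ bounded and Lipschitz, and $j\ge0$,
\[
\sn{g\mu}\le C\eps_j^{-(1+\kappa)/2}
\bigl(\|g\|_\infty+\eps_j\operatorname{Lip}g\bigr)\sn{\mu}.
\]
\item If $\mu$ is a signed measure on $[\gamma,R]$, then
$\|\mu\|_\HH\le C\sn{\mu}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $y\le y'<x$ we have $G_\eps(x,y)w(x)\le w(y)/(\eps\theta(y'))$. Also
$P_\eps w\le2w$. Therefore
\[
\int G_\eps(x,y)G_\eps(x,y')w(x)^2\dd x\le\frac{2w(y)w(y')}{\eps\theta(y')}
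\le\frac C\eps\Bigl(w(y)w(y')+\frac1{y+y'}\Bigr).
\]
By Fubini's theorem, $\mu\in\mathcal D'$ and
$\TT_\eps\mu=\int G_\eps(\cdot,y)\mu(\mathrm dy)$. The bound follows since
$\sum_k\eps_k^\kappa<\infty$. The second claim uses $G_\eps\ge0$. The third
follows from the continuity of $y\mapsto G_\eps(\cdot,y)\in L^2_w$ and dominated
convergence in $k$.

(ii) By \eqref{eq:dual},
$\la\mu,gP_\eps\varphi\ra=\int z\,(g\varphi-\eps\theta g'P_\eps\varphi)$. Hence
\[
\|\TT_\eps(g\mu)\|\le(\|g\|_\infty+2\eps\operatorname{Lip}g)\|\TT_\eps\mu\| .
\]
This bounds the terms with $k\ge j$. For $\delta\le\eps$ we have
$(1-\delta\theta\partial_x)P_\eps=(1-\delta/\eps)P_\eps+\delta/\eps$, so
$\|\TT_\eps(g\mu)\|\le2\|\TT_\delta(g\mu)\|$. For $k<j$, use this with
$\delta=\eps_j$, together with
$\|\TT_{\eps_j}\mu\|\le\eps_j^{-(1+\kappa)/2}\sn{\mu}$.

(iii) The tail vanishes on $(R,\infty)$. Apply \eqref{eq:tail} with
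$\eps=\eps_0$ and note that $\|v\|_\infty\le\|z\|_{L^1}\le C\|z\|$.
\end{proof}

By (i), Lemma~\ref{lem:reset} applies to the norm $\sn{\cdot}$. For a
sub-probability measure, (i) gives $\sn{\mu}^2\le C\la\mu,w^2+x^{-1}\ra$.
Lemmas~\ref{lem:mom}, \ref{lem:one} and~\ref{lem:two} now yield
\begin{equation}\label{eq:apriori}
\begin{aligned}
\int_0^T\sn{\nu_t}^2\dd t&<\infty\ \text{ a.s.}&&\text{for every population,}\\
\E\int_0^T\sn{\nu_t}^{2m}\dd t&\le C\,\E(\en^*_T)^m
+C\,\E\int_0^T\la\nu_t,w\ra^{2m}\dd t&&\text{for type (b).}
\end{aligned}
\end{equation}
The last expectation may be infinite, so we use the bound behind it in
probability. The double integral in (i) is controlled by Lemma~\ref{lem:two},
and $\E\sup_{t\le T}\la\nu_t,w\ra\le C\E\en^*_T$ by \eqref{eq:mom}. Hence, over
any family of populations of type (b) with $\E(\en^*_T)^m$ bounded,
\begin{equation}\label{eq:tight}
\int_0^T\sn{\nu_t}^{2m}\dd t\quad\text{is bounded in probability.}
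\end{equation}

\subsection{The Linear Estimate}

Evaluate $b,a,\sigma_0$ along an environment $\en$. Let $u_0\in L^2_w$ be
$\mathcal F_0$-measurable, and let $q^b,q^a,q^{\sigma_0},h^1,\dots,h^N$ be
progressive and $\mathcal D'$-valued. Put
\[
Q_t=\sum_{g\in\{b,a,\sigma_0\}}\sn{q^g_t}^2+\sum_{i=1}^N\sn{h^i_t}^2 .
\]
We consider the following equation for a process $\zeta$ with tail $u$:
\begin{equation}\label{eq:lin}
\begin{split}
\int u_t\psi={}&\int u_0\psi+\int_0^t\bigl(\la b\zeta_s+q^b_s,\psi\ra
+\la a\zeta_s+q^a_s,\psi'\ra\bigr)\dd s\\
&+\int_0^t\la\sigma_0\zeta_s+q^{\sigma_0}_s,\psi\ra\dd W^0_s
+\sum_{i=1}^N\int_0^t\la h^i_s,\psi\ra\dd W^i_s .
\end{split}
\end{equation}
A \emph{solution on $[0,S]$} is a progressive process such that
$\zeta\in L^2(0,S;\mathcal D')$ and $u\in L^2(0,S;L^2_w)$ almost surely, and such
that \eqref{eq:lin} holds $\mathrm dt\otimes\PP$-a.e.\ on $[0,S]$ for each
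$\psi\in C^2_c([0,\infty))$. The test functions need not vanish at $0$. Define
\[
\mathcal E_S(\zeta)=\|\zeta\|^2_{L^p(0,S;\HH)}+\int_0^S\sn{\zeta_t}^2\dd t .
\]

We use two results of Krylov and Rozovskii \cite{KR} for a Gelfand triple
$\mathsf V\subset\mathsf H\subset\mathsf V^*$ of separable Hilbert spaces. First,
let $v_t=v_0+\int_0^tA_s\dd s+M_t$ for a.e.\ $t\le S$, where $v_0\in\mathsf H$,
$v\in L^2(0,S;\mathsf V)$, $A\in L^2(0,S;\mathsf V^*)$, and $M$ is a continuous
$\mathsf H$-valued local martingale. Then $v$ has an $\mathsf H$-continuous
version and $\dd|v|^2=2\la A,v\ra\dd t+2(v,\dd M)+\dd\la M\ra$. Second, a linear
equation $\dd v=(\mathcal Av+f)\dd t+\sum_i(\mathcal B^iv+f^i)\dd W^i$ with square
integrable data has a solution in $L^2(\Omega\times[0,T];\mathsf V)$, provided
that $\mathcal A:\mathsf V\to\mathsf V^*$ and $\mathcal B^i:\mathsf V\to\mathsf H$
are progressive, uniformly bounded, and satisfy
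$2\la\mathcal Av,v\ra+\sum_i|\mathcal B^iv|^2\le-c\|v\|^2_{\mathsf V}+C|v|^2$.

\begin{proposition}[Energy estimate]\label{prop:lin}
Let $S\le T$ be a stopping time with $\en^*_S\le n$. If the right-hand side below
is finite, then \eqref{eq:lin} has a unique solution on $[0,S]$, and
\[
\E\,\mathcal E_S(\zeta)\le C_n\,\E\Bigl[\|u_0\|^2+\int_0^SQ_t\dd t\Bigr].
\]
\end{proposition}

\begin{proof}
Let $\zeta$ be a solution and fix $\eps\in\{\eps_k\}$. Put $z=\TT_\eps\zeta$,
$v(x)=\int_x^\infty z$, and
$Q^\eps=\sum_g\|\TT_\eps q^g\|^2+\sum_i\|\TT_\eps h^i\|^2$. In Steps 1 and 2,
constants $C$ without a subscript depend only on $L$.

\medskip\noindent\underline{Step 1.} We derive the equation for $v$. For
$\varphi\in C_c^\infty([0,\infty))$, let $\psi=(P_\eps\int_0^\cdot\varphi)'$. The
flow satisfies $|\partial_y^j\Phi_s|\le C\exp(js)$ for $1\le j\le3$, so
$\psi\in C^2_c([0,\infty))$. Differentiating the resolvent equation once and
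twice gives
\begin{equation}\label{eq:comm}
\psi-\eps\theta\psi'=\varphi+\eps\theta'\psi,\qquad
\psi'-\eps\theta\psi''=\varphi'+2\eps\theta'\psi'+\eps\theta''\psi .
\end{equation}
Apply $P_\eps$ and use \eqref{eq:P}, $|\theta'|\le1$ and $\eps\le1/8$. This yields
\[
\|\psi\|_*\le C\|\varphi\|_*,\qquad
\|\psi'\|_*\le C(\|\varphi\|_*+\|\varphi'\|_*).
\]
Since $\theta(0)=0$, \eqref{eq:tail} and \eqref{eq:comm} give
$\int u\psi=\int v\varphi$. Similarly, $\int u_0\psi=\int v_0\varphi$ defines a
function $v_0$ with $\|v_0\|\le C\|u_0\|$. For Lipschitz $g$, \eqref{eq:dual} and
\eqref{eq:comm} give
\begin{align*}
\la\zeta,g\psi\ra&=\int gz\varphi+\eps\int z(\theta'g-\theta g')\psi,\\
\la\zeta,a\psi'\ra&=\int az\varphi'
+\eps\int z\bigl[(2\theta'a-\theta a')\psi'+\theta''a\psi\bigr].
\end{align*}
They also give $|\la q,\psi\ra|\le C\|\TT_\eps q\|\|\varphi\|_*$ and
$|\la q,\psi'\ra|\le C\|\TT_\eps q\|(\|\varphi\|_*+\|\varphi'\|_*)$ for
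$q\in\mathcal D'$. Note that $|\theta'b|\le Ln$. Thus \eqref{eq:lin} becomes
\begin{equation}\label{eq:v}
\begin{split}
\dd\int v\varphi={}&\Bigl(\int z(b\varphi+a\varphi')+\Lambda(\varphi)\Bigr)\dd t\\
&+\Bigl(\int(\sigma_0z+f^0)\varphi\Bigr)\dd W^0
+\sum_{i=1}^N\Bigl(\int f^i\varphi\Bigr)\dd W^i,
\end{split}
\end{equation}
where
\begin{gather*}
|\Lambda(\varphi)|\le C\bigl(\eps\|z\|+\sqrt{Q^\eps}\bigr)
(\|\varphi\|_*+\|\varphi'\|_*)+C_n\|z\|\|\varphi\|_*,\\
\|f^0\|\le C\bigl(\eps\|z\|+\sqrt{Q^\eps}\bigr),\qquad
\sum_{i\ge1}\|f^i\|^2\le CQ^\eps .
\end{gather*}

\medskip\noindent\underline{Step 2.} We apply It\^o's formula with
$\mathsf H=L^2_w$ and $\mathsf V=\{v:v,v'\in L^2_w\}$, in which
$C_c^\infty([0,\infty))$ is dense. The drift $b$ is unbounded, so we first replace
$w$ by $w_\delta=w/(1+\delta x)$, with $0<\delta\le1$. Then
$bz\in L^2(0,S;L^2_{w_\delta})$. The bounds in Step 1 and below use only $w(0)=1$
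and $|w'|\le w/(1+x)$, which hold for $w_\delta$. They are therefore uniform in
$\delta$, and we omit $\delta$ from the notation.

We have $v'=-z$ and $v(0)^2\le2\|v\|(\|v\|+\|z\|)$. For $\varphi=w^2v$ we have
$\|\varphi\|_*=\|v\|$ and $\|\varphi'\|_*\le\|z\|+2\|v\|$. Moreover,
\begin{align*}
2\int bz\varphi&=b(0)v(0)^2+\int(bw^2)'v^2\le C_n\|v\|(\|v\|+\|z\|),\\
2\int az\varphi'+\|\sigma_0z\|^2&\le-\|\sigma z\|^2+C\|z\|\|v\|
\le-L^{-2}\|z\|^2+C\|z\|\|v\| .
\end{align*}
By Young's inequality, the terms containing $\Lambda$ or some $f^i$ add at most
\[
\Bigl(C\eps+\frac1{8L^2}\Bigr)\|z\|^2+C_n(\|v\|^2+Q^\eps).
\]
Choose $\eps_0$ so that $C\eps_0\le1/(8L^2)$. Then
\[
\dd\|v\|^2+\frac1{2L^2}\|z\|^2\dd t\le C_n(\|v\|^2+Q^\eps)\dd t+\dd\mathcal M,
\]
where $\mathcal M$ is a local martingale with
$\dd\la\mathcal M\ra\le C\|v\|^2(\|z\|^2+Q^\eps)\dd t$. Localization and
Gr\"onwall's lemma bound $\E\int_0^S(\|v\|^2+\|z\|^2)\dd t$. The BDG inequality
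then bounds the supremum of $\|v\|^2$. Letting $\delta\downarrow0$ by monotone
convergence, we obtain for the original weight
\begin{equation}\label{eq:fixed}
\E\Bigl[\operatorname*{ess\,sup}_{t\le S}\|v_t\|^2+\int_0^S\|z_t\|^2\dd t\Bigr]
\le C_n\,\E\Bigl[\|u_0\|^2+\int_0^SQ^\eps_t\dd t\Bigr].
\end{equation}

\medskip\noindent\underline{Step 3.} We sum over the scales. Let $v^k,z^k$
correspond to $\eps_k$, and let $E_k$ be the random variable on the left of
\eqref{eq:fixed}. Then $\Sigma=\sum_k\eps_k^{1+\kappa}E_k$ satisfies the bound
claimed for $\mathcal E_S(\zeta)$, and $\int_0^S\sn{\zeta}^2\dd t\le\Sigma$.

By \eqref{eq:tail}, $\|u-v^k\|\le\eps_k\|z^k\|$. So $v^k\to u$ in
$L^2(0,S;L^2_w)$. The increment $v^{k+1}-v^k$ has norm at most
$C\eps_k(E_k+E_{k+1})^{1/2}$ in that space, and at most $C(E_k+E_{k+1})^{1/2}$ in
$L^\infty(0,S;L^2_w)$. By interpolation and the Cauchy--Schwarz inequality,
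\[
\|u\|_{L^p(0,S;L^2_w)}\le C\sum_k\eps_k^{2/p}E_k^{1/2}
\le C\Bigl(\sum_k\eps_k^{\kappa}\Bigr)^{1/2}\Sigma^{1/2},
\]
where we used $4/p=1+2\kappa$. The trace inequality of Step 2 bounds the
$L^4(0,S)$ norm of $\la\zeta,1\ra=v^0(0)$ by $CE_0^{1/2}$. This proves the
estimate, and uniqueness follows by linearity.

\medskip\noindent\underline{Step 4.} For existence, set $b$ and the forcing to
zero after time $S$, and replace $b(x)$ by $b(x\wedge j)$. With $\eps=\eps_0$ and
$z=-v'$, equation \eqref{eq:v} is a linear equation for $v$ with bounded
operators. It is coercive by Step 2, so it has a solution. Put
$\zeta=\TT_\eps^{-1}z$. Given $\psi\in C^2_c([0,\infty))$, testing with
$\varphi=\psi-\eps(\theta\psi)'$, which is allowed by density, recovers
\eqref{eq:lin}. The bound \eqref{eq:fixed} is uniform in $j$. A weak limit point
in $L^2(\Omega\times[0,T];\mathsf V)$ solves the equation with the original $b$,
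because each $\psi$ has compact support.
\end{proof}

\subsection{Absorbing the Feedback}

\begin{lemma}\label{lem:feed}
Let $\en^*_S\le n$ and let $\zeta$ solve \eqref{eq:lin} on $[0,S]$, with
$\zeta\in L^r(0,S;\HH)$ almost surely. Suppose that
\[
\int_0^tQ_s\dd s\le K\bigl(\|\zeta\|^2_{L^r(0,t;\HH)}+Y_t\bigr),\qquad t\le S,
\]
where $Y$ is continuous, adapted and non-decreasing, with $Y_0=0$. Then, with
$C=C(n,K)$ and for all $\lambda,\delta>0$,
\begin{align*}
\E\,\mathcal E_S(\zeta)&\le C\,\E[\|u_0\|^2+Y_S],\\
\PP(\mathcal E_S(\zeta)>\lambda)&\le
C\lambda^{-1}(\E\|u_0\|^2+\delta)+\PP(Y_S\ge\delta).
\end{align*}
\end{lemma}

\begin{proof}
Put $|\zeta|_A^2=\sup_{t\le T}\exp(-At)\,\E\|\zeta\|^2_{L^p(0,t\wedge S;\HH)}$.
Splitting $[0,t]$ at $(t-\ell)^+$ and using H\"older's inequality gives
\begin{equation}\label{eq:small}
\sup_{t\le T}\exp(-At)\,\E\|\zeta\|^2_{L^r(0,t\wedge S;\HH)}
\le\bigl(C\exp(-A\ell)+2\ell^{2/r-2/p}\bigr)|\zeta|_A^2 .
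\end{equation}
Since $r<p$, the factor can be made arbitrarily small by choosing first $\ell$
and then $A$.

Assume that $\E[\|u_0\|^2+Y_S]<\infty$, and stop when
$\|\zeta\|_{L^r(0,t;\HH)}$ reaches $j$. Proposition~\ref{prop:lin}, applied at the
times $t\wedge S$, shows that $|\zeta|_A$ is finite. With \eqref{eq:small} it
gives $|\zeta|_A^2\le\frac12|\zeta|_A^2+C\E[\|u_0\|^2+Y_S]$. This bounds
$\E\int_0^SQ\dd t$, and hence $\E\,\mathcal E_S(\zeta)$, uniformly in $j$. Let
$j\to\infty$. For the second claim, stop when $Y$ reaches $\delta$ and use
Markov's inequality.
\end{proof}

\section{Stability of the SPDE and the Rate of Convergence}\label{sec:stab}

\subsection{The Stability Estimate}

For an $\HH$-valued path $\zeta$, define
\[
\mathsf F\zeta=-\la\zeta,1\ra,\qquad
\mathsf R\zeta=(\pi*\mathsf F\zeta)\mures,\qquad
\mathsf E\zeta=(\zeta+\mathsf R\zeta,\ \mathfrak k*\mathsf F\zeta).
\]
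By Young's convolution inequality, for $s\in[1,4]$ and $t\le T$,
\begin{equation}\label{eq:young}
\bigl\||\mathsf F\zeta|+\sn{\mathsf R\zeta}
+\|\mathsf E\zeta\|_{\HH\times\R}\bigr\|_{L^s(0,t)}
\le C\|\zeta\|_{L^s(0,t;\HH)} .
\end{equation}

Let $(\nu^1,F^1,\en^1)$ be any population, with noise terms $\Xi$ and $h^i$, and
let $(\nu^2,F^2,\en^2)$ be of type (b). Put
$\Delta=(\nu^1-\varrho^1)-(\nu^2-\varrho^2)$ and let $u_0$ be the tail of
$\Delta_0$. Taking $\phi=1$ in \eqref{eq:evol} gives
\begin{equation}\label{eq:read}
F^1-F^2=\mathsf F\Delta,\qquad \varrho^1-\varrho^2=\mathsf R\Delta+\Xi,\qquad
\hat\en^1-\hat\en^2=\mathsf E\Delta+(\Xi,0).
\end{equation}

\begin{proposition}[Stability]\label{prop:stab}
Suppose that $|\en^1_t-\en^2_t|\le|\hat\en^1_t-\hat\en^2_t|+\beta_t$ for a
progressive $\beta\ge0$ with paths in $L^r(0,T)$. Set
\[
Y_t=\bigl\|\sn{\Xi}+\beta\bigr\|^2_{L^r(0,t)}+\sum_i\int_0^t\sn{h^i_s}^2\dd s,
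\qquad \Theta_t=\en^{1,*}_t+\int_0^t\sn{\nu^2_s}^{2m}\dd s .
\]
Then, for all $n\ge1$ and $\lambda,\delta>0$,
\[
\PP(\mathcal E_T(\Delta)>\lambda)\le C_n\lambda^{-1}(\E\|u_0\|^2+\delta)
+\PP(Y_T\ge\delta)+\PP(\Theta_T>n).
\]
\end{proposition}

\begin{proof}
By Minkowski's inequality, the tail of a measure $\mu$ has norm at most
$\la|\mu|,(1+x)^{m/2}\ra$. So $\Delta$ has bounded paths in $\HH$. Also
$\Delta\in L^2(0,T;\mathcal D')$, by \eqref{eq:apriori}. Write $g^1,g^2$ for a
coefficient evaluated along $\en^1,\en^2$. Subtracting the two equations
\eqref{eq:evol}, with $\phi=\int_0^\cdot\psi$, shows that $\Delta$ solves
\eqref{eq:lin} along $\en^1$, with
\[
q^g=g^1(\mathsf R\Delta+\Xi)+(g^1-g^2)\nu^2,\qquad g\in\{b,a,\sigma_0\}.
\]
Let $S=T\wedge\inf\{t:\Theta_t>n\}$, so that $\Theta_S\le n$ by left-continuity.
In the first term of $q^g$ we may replace $g^1$ by $g^1(\cdot\wedge R)$.
Lemma~\ref{lem:norm} then gives, for a.e.\ $t\le S$,
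\[
\sn{q^g}\le C_n\sn{\mathsf R\Delta+\Xi}+C|\en^1-\en^2|\,\sn{\nu^2}.
\]
Since $1/m+2/r=1$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\int_0^t|\en^1-\en^2|^2\sn{\nu^2}^2\dd s\le
n^{1/m}\|\en^1-\en^2\|^2_{L^r(0,t;\mathbb B)},\qquad t\le S .
\end{equation}
By \eqref{eq:young}, \eqref{eq:read} and Lemma~\ref{lem:norm}(iii), the
hypothesis of Lemma~\ref{lem:feed} holds with $K=C_n$. Finally, $S=T$ on
$\{\Theta_T\le n\}$.
\end{proof}

\subsection{Existence and Uniqueness -- Proof of Theorem~\ref{thm:wp}}

For $j\ge1$, construct a population of type (b) whose environment satisfies
$\en^j_t=\hat\en^j_{(t-1/j)^+}$. This is done on successive intervals of length
$1/j$, starting from $\hat\en^j_0=(\nu_0,0)$. By \eqref{eq:mom} and the
conditional Jensen inequality,
\[
\|\en^{j,*}_t\|_{L^m(\Omega)}\le1+\Bigl\|\sup_{s\le t}|\hat\en^j_s|\Bigr\|_{L^m(\Omega)}
\le C+C\int_0^t\|\en^{j,*}_s\|_{L^m(\Omega)}\dd s .
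\]
These norms are finite by induction over the intervals, and bounded in $j$ by
Gr\"onwall's lemma. By \eqref{eq:tight}, $\Theta_T$ is bounded in probability
over all pairs of these populations.

Let $\beta^j=|\en^j-\hat\en^j|$. For a population of type (b),
\begin{equation}\label{eq:incr}
d_0(\nu_t,\nu_s)\le
\E\bigl[|X_t-X_s|+|\ind_{\{X_t>0\}}-\ind_{\{X_s>0\}}|\bigm|W^0\bigr].
\end{equation}
The total variations of $X-M$, $\ind_{\{X>0\}}$ and $\mathfrak k*F$ on $[0,T]$
have expectations bounded in $j$. Also $\E|M_t-M_s|\le C|t-s|^{1/2}$. Hence
$\E\int_0^T\beta^j\dd t\le Cj^{-1/2}$. As $\sup_t\beta^j_t$ is bounded in
probability, $\|\beta^j\|_{L^p(0,T)}\to0$ in probability.

Apply Proposition~\ref{prop:stab} to the populations $j$ and $j'$, with
$\beta=\beta^j+\beta^{j'}$. Let $j,j'\to\infty$, then $\delta\to0$, then
$n\to\infty$. By \eqref{eq:young} and \eqref{eq:read}, $(\hat\en^j)$ is Cauchy in
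probability in $L^p(0,T;\mathbb B)$. Its limit $\en$ is also the limit of
$(\en^j)$. Passing to an a.e.\ convergent subsequence and using Fatou's lemma, we
may take $\en$ to be a common environment.

Now apply Proposition~\ref{prop:stab} to the environments $\en^j$ and $\en$, with
$\beta=|\en^j-\en|$. This gives $\hat\en^j\to\hat\en$, so $\hat\en=\en$ a.e. The
population with environment $\en$ therefore solves \eqref{eq:spde} on $[0,T]$ and
has the stated representation. Its spike count is continuous by
Lemma~\ref{lem:two}.

This solution is a functional of $W^0$, so it exists on any space carrying
another solution. Compare the two by Proposition~\ref{prop:stab}, with $u_0=0$
and $Y=0$. Letting $\delta\to0$ and $n\to\infty$ gives $\Delta=0$ a.e. By
\eqref{eq:read} and right-continuity, the solutions coincide. In particular, the
solutions for different $T$ are consistent. \qed

\subsection{The Optimal Rate -- Proof of Theorem~\ref{thm:rate}}

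From now on $(\nu,F,\en)$ is the solution of \eqref{eq:spde}, and
$\Delta^N=(\nu^N-\varrho^N)-(\nu-\varrho)$.

\medskip\noindent\underline{Part (i).} Apply Proposition~\ref{prop:stab} to the
particle system and the solution, with $\beta=0$. The initial values are
independent, so
\[
\E\|u_0\|^2\le\frac1N\int_0^\infty w(x)^2\,\nu_0((x,\infty))\dd x\le\frac CN .
\]
Moreover $\sum_i\sn{h^i}^2\le CN^{-1}\la\nu^N,w^2+x^{-1}\ra$.
Lemmas~\ref{lem:mom}, \ref{lem:reset} and~\ref{lem:one} thus give
$\E Y_T\le C/N$. By Lemma~\ref{lem:mom} and \eqref{eq:tight}, $\Theta_T$ is
bounded in probability. Take $\delta=A/N$ and $\lambda=A'/N$ in the proposition,
and choose $n$, $A$ and $A'$ large, in that order. We find that
\begin{equation}\label{eq:rate}
N\,\mathcal E_T(\Delta^N)\quad\text{is bounded in probability.}
\end{equation}
Part (i) follows from \eqref{eq:young}, \eqref{eq:read},
Lemma~\ref{lem:reset} and Lemma~\ref{lem:norm}(iii).

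\medskip\noindent\underline{Part (ii).} We first claim that there is
$\phi\in C_c^\infty((0,\infty)\setminus[\gamma,R])$ such that
$\E\int_0^{T/2}\la\nu_t,(\phi')^2\ra\dd t>0$. Otherwise, by path continuity,
$\bar X^1$ stays in $[\gamma,R]$ on $[0,T/2]$ almost surely. Then $F=0$ and the
drift is bounded on that interval. It\^o's formula gives
$\E\exp(K\bar X^1_{T/2})\ge\exp(cK^2-CK)$ for all $K>0$, which contradicts
$\bar X^1_{T/2}\le R$.

If (ii) fails, then $\sqrt N\|\Err^N\|_{L^2(0,T)}\to0$ in probability along a
subsequence. Consider the equation for $\sqrt N\la\nu^N_t-\nu_t,\phi\ra$ given by
\eqref{eq:evol}. It has no reset or boundary terms. The process itself and its
$\mathrm dt$ and $\mathrm dW^0$ integrands are bounded by
$C\en^*_T\sqrt N\,\Err^N_t$. Hence the martingale
\[
H^N_t=\sqrt N\la\nu^N_0-\nu_0,\phi\ra
+\sqrt N\sum_i\int_0^t\la h^i_s,\phi'\ra\dd W^i_s
\]
tends to zero in probability in $L^2(0,T)$. Its fourth moments are bounded, so
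$\int_0^T\E(H^N_t)^2\dd t\to0$. But for $t\ge T/2$,
\[
\E(H^N_t)^2\ge L^{-2}\,\E\int_0^{T/2}\la\nu^N_s,(\phi')^2\ra\dd s ,
\]
and the right-hand side has a positive limit by (i). This is a contradiction.

\medskip\noindent\underline{Part (iii).} The functions $F^N$ and
$\la\varrho^N,1\ra$ are non-decreasing and vanish at $0$. By the proof of (i),
they converge in probability in $L^2(0,T+1)$ to the continuous functions $F$ and
$\pi*F$. So they converge uniformly on $[0,T]$, and then so does $\mathfrak f^N$.
For $s\le t\le T$,
\[
d_0(\nu^N_t,\nu^N_s)\le\frac1N\sum_i\operatorname{osc}_i(t-s)
+(1+R)\la\varrho^N_t-\varrho^N_s,1\ra+F^N_t-F^N_s ,
\]
where $\operatorname{osc}_i$ is the modulus of continuity on $[0,T]$ of the
continuous part of $X^i$. By Lemma~\ref{lem:mom} and the boundedness of the
volatilities, $\sup_N\E\operatorname{osc}_i(\ell)\to0$ as $\ell\to0$. Thus
$\nu^N$ is asymptotically equicontinuous in probability. In the same way,
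\eqref{eq:incr} shows that $\nu$ is $d_0$-continuous. The convergence in (i) is
therefore uniform in time.

For the spike times we use induction on $k$. Suppose that the starting time $S^N$
of the $k$-th active period of $X^i$ converges in probability in $[0,\infty]$ to
that of $\bar X^i$. Extend the coefficients to $x<0$ by their values at $0$. Let
$U^N$ equal the starting position of this period until $S^N$, and let it follow
the SDE in \eqref{eq:ps} afterwards, without stopping. Define $\bar U$ likewise.
Stop when $\en^{N,*}+\en^*$ exceeds $n$. The BDG and Gr\"onwall inequalities show
that $U^N\to\bar U$ locally uniformly in probability.

Since $\sigma\ge L^{-1}$, the law of the iterated logarithm shows that $\bar U$
takes negative values immediately after its first zero. The first zero is
therefore an almost surely continuous functional at $\bar U$. This gives
$\tau^i_k\to\bar\tau^i_k$ in probability in $[0,\infty]$ and completes the
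induction. The same argument shows that
\begin{equation}\label{eq:path}
(X^i_t,\ind_{\{X^i_t>0\}})\to(\bar X^i_t,\ind_{\{\bar X^i_t>0\}})
\quad\text{in }\mathrm dt\otimes\PP\text{-measure on }[0,T]\times\Omega .
\end{equation}
\qed

\section{Fluctuations around the SPDE}\label{sec:clt}

Assumption~\ref{ass:diff} is now in force. Coefficients and their derivatives are
evaluated along $\en$, while $g^N$ denotes evaluation along $\en^N$. Put
\[
S_n=T\wedge\inf\Bigl\{t:\en^*_t+\int_0^t\sn{\nu_s}^{2m}\dd s>n\Bigr\}.
\]
The events $\{S_n=T\}$ depend only on $W^0$, and their probabilities tend to one.

\subsection{The Linearized Equation}\label{sec:lin}

The \emph{linearized equation} with data $(u_0,\Xi,h,\Upsilon)$ is \eqref{eq:lin}
with
\begin{equation}\label{eq:linz}
q^g=g(\mathsf R\zeta+\Xi)+Dg\bigl(\mathsf E\zeta+(\Xi,0)\bigr)\nu+\Upsilon^g,
\qquad g\in\{b,a,\sigma_0\}.
\end{equation}
Here $\Xi_t$ is a signed measure on $[\gamma,R]$, and solutions are required to
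have paths in $L^p(0,T;\HH)$. As in \eqref{eq:holder}, the hypothesis of
Lemma~\ref{lem:feed} holds on $[0,S_n]$ with $K=C_n$ and
\begin{equation}\label{eq:Y}
Y_t=\bigl\|\sn{\Xi}\bigr\|^2_{L^r(0,t)}
+\int_0^t\Bigl(\sum_i\sn{h^i_s}^2+\sum_g\sn{\Upsilon^g_s}^2\Bigr)\dd s .
\end{equation}
In particular, solutions are unique.

A solution exists if $\E[\|u_0\|^2+Y_T]<\infty$. To see this, insert a
progressive $\zeta\in L^2(\Omega;L^p(0,S_n;\HH))$ into \eqref{eq:linz} and solve
\eqref{eq:lin}. By Proposition~\ref{prop:lin} and \eqref{eq:small}, this map is a
contraction for the norm $|\cdot|_A$ when $A$ is large. The fixed points for
different $n$ are consistent by uniqueness.

Let $\zeta^i$ be the solution whose initial value is the tail of
$\delta_{X^i_0}-\nu_0$, with $\Xi=\sum_k\bar D^i_k$, with $\Upsilon=0$, and with
the single idiosyncratic term
\[
\bar h^i_t=\sigma(t,\bar X^i_t,\en_t)\ind_{\{\bar X^i_t>0\}}\delta_{\bar X^i_t}
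\]
integrated against $W^i$. These data are admissible by Lemmas~\ref{lem:mom},
\ref{lem:reset} and~\ref{lem:one}. The change of variables
\[
\eta^i=\zeta^i+\mathsf R\zeta^i+\sum_k\bar D^i_k,\qquad
\Gamma^i=\mathsf F\zeta^i
\]
turns the linearized equation into \eqref{eq:resp}, for a.e.\ $t$ and all $\phi$
with $\phi'\in C^2_c([0,\infty))$. By a solution of \eqref{eq:resp} we mean a pair
arising in this way, so existence and uniqueness are proved.

\subsection{The Gaussian Limit -- Proof of Theorem~\ref{thm:clt}}

\noindent\underline{Step 1.} We can solve for $\zeta^i$ in the filtration
generated by $W^0$ and the inputs of neuron $i$. So $(\eta^i,\Gamma^i)$ is a
measurable function of these variables, and the function does not depend on $i$.
The pairs are therefore i.i.d.\ given $W^0$.

Put $\bar\Xi^N=N^{-1}\sum_{i\le N}\sum_k\bar D^i_k$. By linearity,
$\bar Z^N=N^{-1/2}\sum_{i\le N}\zeta^i$ solves the linearized equation with reset
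term $\sqrt N\bar\Xi^N$ and idiosyncratic terms $N^{-1/2}\bar h^i$. As in the
proof of Theorem~\ref{thm:rate}(i), $\E[\|u_0\|^2+Y_T]$ is bounded in $N$ for
these data. Lemmas~\ref{lem:feed} and~\ref{lem:reset} give
\[
\sup_N\E\Bigl[\ind_{\{S_n=T\}}
\Bigl\|\frac1{\sqrt N}\sum_{i\le N}(\eta^i,\Gamma^i)\Bigr\|^2_{L^2(0,T;\HH\times\R)}
\Bigr]<\infty .
\]
The case $N=1$ gives conditional square integrability. By the conditional Jensen
inequality, the expectation is at least
$N\,\E[\ind_{\{S_n=T\}}\|\E[(\eta^1,\Gamma^1)\mid W^0]\|^2]$. So the conditional
mean vanishes.

\medskip\noindent\underline{Step 2.} The process $Z^N=\sqrt N\Delta^N$ solves the
linearized equation with the same initial value as $\bar Z^N$, with reset term
$\sqrt N\Xi^N$, with idiosyncratic terms $\sqrt Nh^i$, and with
\[
\Upsilon^g=\sqrt N(g^N-g)(\nu^N-\nu)
+\sqrt N\bigl(g^N-g-Dg(\en^N-\en)\bigr)\nu .
\]
We show that the quantity $Y_T$ in \eqref{eq:Y} for $Z^N-\bar Z^N$ tends to zero
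in probability. It has three parts.

\medskip\noindent\emph{The remainders.} By \eqref{eq:rate}, \eqref{eq:read} and
Lemma~\ref{lem:reset}, $N\int_0^T\sn{\nu^N-\nu}^2\dd t$ is bounded in probability.
The functions $g^N-g$ have bounded Lipschitz constants, and
$\sup_t\|g^N-g\|_\infty\to0$ in probability by Theorem~\ref{thm:rate}(iii). Apply
Lemma~\ref{lem:norm}(ii), and let $N\to\infty$ and then $j\to\infty$. Since
$\kappa<1$, the contribution of the first term of $\Upsilon^g$ tends to zero. The
contribution of the second is at most
\[
\omega\Bigl(\sup_{t\le T}\Err^N_t\Bigr)^2\,N\|\Err^N\|^2_{L^r(0,T)}
\Bigl(\int_0^T\sn{\nu_t}^{2m}\dd t\Bigr)^{1/m},
\]
which also tends to zero in probability.

\medskip\noindent\emph{The idiosyncratic noise.} By exchangeability, the expected
contribution is $\E\int_0^T\sn{Nh^1_t-\bar h^1_t}^2\dd t$. The integrand tends to
zero in measure, by \eqref{eq:path} and Lemma~\ref{lem:norm}(i). It is uniformly
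integrable by Lemmas~\ref{lem:mom} and~\ref{lem:one}, because
$\sn{\delta_x}^2\le C((1+x)^{m-1}+x^{-1})$. So the expectation tends to zero.

\medskip\noindent\emph{The resets.} The time $\tau^i_k$ does not depend on the
marks $(i,l)$ with $l\ge k$. The time $\bar\tau^i_k$ depends neither on these nor
on the marks of other neurons. In particular, $D^i_k(t)$ and $\bar D^i_k(t)$ have
mean zero given all inputs except the mark $(i,k)$.

Let $(i,k)\ne(j,l)$. If $j\ne i$ or $l<k$, then $\bar D^j_l$ does not involve the
mark $(i,k)$. Otherwise $D^i_k$ does not involve the mark $(j,l)$. In both cases
$D^i_k(t)$ and $\bar D^j_l(t)$ are orthogonal in mean for $\sn{\cdot}$. The double
sums converge absolutely, since the spike counts are square integrable. Using
also the identity in Lemma~\ref{lem:reset}, we obtain
\begin{align*}
N\,\E\int_0^T\sn{\Xi^N_t-\bar\Xi^N_t}^2\dd t
&=\sum_k\E\int_0^T\sn{D^1_k(t)-\bar D^1_k(t)}^2\dd t\\
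&\le C\sum_k\E|\tau^1_k\wedge T-\bar\tau^1_k\wedge T| .
\end{align*}
Each term tends to zero by Theorem~\ref{thm:rate}(iii), and the $k$-th term is at
most $Ck^{-m}$ by Lemma~\ref{lem:mom}. Thus $\sqrt N\sn{\Xi^N-\bar\Xi^N}$ tends
to zero in probability in $L^2(0,T)$. It is bounded in probability in $L^4(0,T)$
by Lemma~\ref{lem:reset}, so it also tends to zero in $L^r(0,T)$.

\medskip\noindent\underline{Step 3.} Lemma~\ref{lem:feed} now gives
$\mathcal E_{S_n}(Z^N-\bar Z^N)\to0$ in probability for every $n$. By
\eqref{eq:read},
\[
\sqrt N(\nu^N-\nu,\ F^N-F)
=\bigl(Z^N+\mathsf RZ^N+\sqrt N\Xi^N,\ \mathsf FZ^N\bigr).
\]
The same expression with $\bar Z^N$ and $\bar\Xi^N$ equals
$N^{-1/2}\sum_i(\eta^i,\Gamma^i)$. This proves the stated expansion.

Finally, normalized sums of centred, square integrable i.i.d.\ variables in a
separable Hilbert space converge in law to the Gaussian with the same covariance
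\cite[Chapter~10]{LT}. Apply this given $W^0$, and integrate over $W^0$ to obtain
the joint convergence. \qed

\end{document}
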